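# Optimal approximation factors for misspecified marginal structural quantile models

Claude

*Autonomous unpublished manuscript*

**Summary.** The coefficients of a marginal structural quantile model (MSQM) are often read as an approximation to the true quantile causal curve. We determine how accurate this approximation can be made as the number $K$ of binary treatment periods grows. We assume sequential ignorability, known propensity scores in $[\epsilon,1-\epsilon]$, and a working model with interactions of bounded order. The potential outcomes have unknown Lipschitz densities whose values at the target quantile lie in a known interval with endpoint ratio $\kappa$.

Put $\Lambda=\{\epsilon(1-\epsilon)\}^{-1/2}$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Suppose that the sample size $n$ is such that $n^{1/K}$ converges to a point strictly between $2^{-1/r}\Lambda$ and $2^{-1/(r+1)}\Lambda$, for an integer $r\ge1$. If the curve is within a small root mean square distance $\eta$ of the model, then the least error with which its least squares projection can be estimated, uniformly and with probability tending to one, is $\{2\rho^r/(1-\rho^{2r})+O(\sqrt\eta)\}\eta$. We also find the corresponding worst-case factor for selecting among candidate curves. For $r=1$, inverse probability weighted quantile regression attains both factors. For $r\ge2$, they are attained by a new criterion that pools up to $r$ individuals with the same regimen. Finally, if $\limsup n^{1/K}<\Lambda$, no shift-equivariant summary of the quantile causal curve has a uniformly consistent estimator.

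## 1. Introduction

In a longitudinal study with $K$ binary treatment decisions, there are $2^K$ static regimens. Even for moderate $K$, few individuals follow any one of them, and a structural model is needed to pool information. Such a model is rarely exact. For mean outcomes this is manageable, because weighted least squares estimates a projection of the true causal curve with weights chosen by the investigator (Neugebauer and van der Laan, 2007). Investigators who study quantiles would like the same assurance.

Hogan and Lee (2004) introduced the MSQM and its inverse probability weighting (IPW) estimator. Cheng, Hu and Li (2022) developed a doubly robust and locally efficient estimator. Drawing on Angrist, Chernozhukov and Fernández-Val (2006), they argued that their estimand remains an approximate summary of the quantile causal curve under misspecification. They also proposed a quasi-information criterion (QIC), on the grounds that a smaller check loss indicates a better approximation. However, the implicit weights in this approximation are the unknown outcome densities, so two populations with the same quantile causal curve can have different estimands. Inequalities between check loss and squared error (Steinwart and Christmann, 2011) bound the resulting distortion from above. Baklicharov et al. (2024) avoid it by targeting an average of quantile contrasts, but need consistent estimates of the conditional quantiles and densities. To our knowledge, it was not known how much of the distortion is unavoidable when such estimates cannot be formed.

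In this article, we answer this question with exact constants, as $K\to\infty$ and for small misspecification. We work with known propensity scores and nonparametric Lipschitz outcome densities. The best approximation factor is a step function of $\lim n^{1/K}$, and its values are given by Chebyshev polynomials. On the first step, the estimand of Cheng et al. and their QIC cannot be improved in the worst case. On each later step they can be, and we construct a procedure that attains the lower bound. We then show that the obstruction is not specific to least squares. It applies to every shift-equivariant summary of the curve.

Our arguments build on several earlier ideas. Optimal approximation factors have been studied for density estimation (Bousquet, Kane and Moran, 2019) and for off-policy value functions (Amortila, Jiang and Szepesvári, 2023). The pairing of moment matching with polynomial approximation follows Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019), and our least favorable prior uses the extrapolation design of Hoel and Levine (1964). For mean effects with many small covariate cells, Lee and Weidner (2021) pool a few observations at a time to obtain weights that are polynomials in the propensity score, and Zeng et al. (2024) give minimax bounds. In those two papers the difficulty is an unknown propensity score. Here it is the outcome density, and it is present even in a sequentially randomized trial.

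## 2. Misspecified Marginal Structural Quantile Models

We observe $n$ independent copies of $O=(L_1,A_1,\dots,L_K,A_K,Y)$, with covariates $L_k$, treatments $A_k\in\{0,1\}$ and a final outcome $Y$. Overbars denote histories. Let $\pi_k$ be the conditional probability of the treatment $A_k$ given $(\bar A_{k-1},\bar L_k)$, and let $\bar\pi=\prod_{k=1}^K\pi_k$. For a regimen $a\in\{0,1\}^K$, the potential outcome $Y_a$ has distribution function $F_a$, density $f_a$ and $q$-th quantile $Q(a)$. We call $Q$ the quantile causal curve. Regimens receive equal weight, and we write
$$
\operatorname{av}g=2^{-K}\sum_a g(a),\qquad \langle g,h\rangle=\operatorname{av}(gh),\qquad \|g\|^2=\langle g,g\rangle .
$$

The working MSQM is the space $\mathcal V$ of polynomials in $a$ of degree at most $d$, where $d\ge1$. Its dimension is at most $(K+1)^d$. The case $d=1$ is the additive model $\theta_0+\sum_k\theta_ka_k$ used by Cheng et al. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put
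$$
\chi_k(a)=2a_k-1,\qquad \Delta_k(h)=2\langle h,\chi_k\rangle .
$$
Then $\Delta_k(\Pi Q)=\Delta_k(Q)$ is the quantile effect of the $k$-th treatment, averaged over all settings of the other treatments. In the additive model it is the coefficient of $a_k$ in $\Pi Q$.

Let $\mathcal P_K$ be the set of laws that satisfy the following assumptions.

- (A1) *Consistency:* $Y=Y_a$ when $\bar A_K=a$.
- (A2) *Sequential ignorability:* $Y_a\perp A_k\mid\{\bar L_k,\bar A_{k-1}=\bar a_{k-1}\}$ for all $a$ and $k$.
- (A3) *Positivity:* both treatments have conditional probability at least $\epsilon\in(0,1/2]$ in each period.
- (A4) *Regularity:* each $f_a$ is $B$-Lipschitz, $\ell\le f_a\{Q(a)\}\le u$, and $\|Q\|\le M$.

The constants $q\in(0,1)$, $d$, $\epsilon$, $0<\ell<u$, $B$ and $M\ge1$ do not depend on $K$. We take $u^2\le2B\min(q,1-q)$. This loses nothing, because a $B$-Lipschitz density cannot be higher than this at its $q$-th quantile. A *procedure* is any possibly randomized function of the data, these constants and the true propensity score functions. Limits are taken as $K\to\infty$ with $n=n_K$.

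Let $\mathcal B=\{h\in\mathcal V:\|h\|\le M+1\}$. A *candidate set* is a nonempty closed set $\mathcal H\subset\mathcal B$, and its misspecification is $\eta_P(\mathcal H)=\min_{h\in\mathcal H}\|h-Q\|$. Let $\mathcal P_K(\mathcal H,\eta)$ consist of the laws in $\mathcal P_K$ with $\eta_P(\mathcal H)\le\eta$. We consider two tasks.

- In *fitting*, $\mathcal H=\mathcal B$ and the error is $\|\hat h-\Pi Q\|$. Here $\eta_P(\mathcal B)=\|Q-\Pi Q\|$, and we abbreviate the class to $\mathcal P_K(\eta)$.
- In *selection*, $\mathcal H$ is arbitrary, for example a list of curves or a union of submodels. The procedure returns $\hat h\in\mathcal H$, and the error is $\|\hat h-Q\|^2$.

Put $\kappa=u/\ell$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $T_r$ be the Chebyshev polynomial of the first kind. Our results are stated in terms of $\gamma_r=1/T_r\{(\kappa+1)/(\kappa-1)\}$ and
$$
\beta_r=\frac{\gamma_r}{\sqrt{1-\gamma_r^2}}=\frac{2\rho^r}{1-\rho^{2r}},\qquad
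\kappa_r=\frac{1+\gamma_r}{1-\gamma_r}=\Big(\frac{1+\rho^r}{1-\rho^r}\Big)^2,\qquad
\nu_r=2^{-1/r}\Lambda, \tag{1}
$$
where $\Lambda=\{\epsilon(1-\epsilon)\}^{-1/2}$. In particular, $\beta_1=(\kappa-1)/(2\sqrt\kappa)$ and $\kappa_1=\kappa$. We also fix a sequence $\tau=\tau_K\to0$ with $\log(1/\tau)=o(K)$, such as $\tau=e^{-\sqrt K}$.

## 3. Check Loss Estimation and Its Limits

### 3.1 Inverse probability weighting revisited

Let $\delta_q(y)=y\{q-\mathbb I(y<0)\}$ be the check function and let $\mathbb P_n$ denote a sample average. The IPW criterion is
$$
\widehat{\mathcal L}^{\rm IPW}(h)=\mathbb P_n\Big[\frac{2^{-K}}{\bar\pi}\big\{\delta_q\big(Y-h(\bar A_K)\big)-\delta_q(Y)\big\}\Big].
$$
The minimizer of its expectation over $\mathcal V$ is the estimand of Cheng et al. with unit regimen weights. Let $\tilde h\in\mathcal H$ minimize the criterion over $\mathcal H$ to within $\tau$. When $\mathcal H$ is a union of submodels restricted to $\mathcal B$, this covers the fit chosen by the QIC. Its penalty on this scale is at most $\dim(\mathcal V)/n$, which is $o(\tau)$ at the sample sizes below.

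**Proposition 1.** *Suppose that $\liminf n^{1/K}>\nu_1$. There are constants $\eta_0,C>0$ such that, with probability tending to one uniformly over candidate sets $\mathcal H$ and laws $P\in\mathcal P_K$ with $\eta=\eta_P(\mathcal H)\le\eta_0$,*
$$
\|\tilde h-Q\|^2\le\kappa\eta^2+C(\eta^{5/2}+\tau),
$$
*and, if $\mathcal H=\mathcal B$, $\ \|\tilde h-\Pi Q\|\le\beta_1\eta+C(\eta^{3/2}+\tau^{1/2})$.*

The proof is in Appendix C. At the population level, the proposition combines the density weighting of Angrist et al. with a classical inequality of Kantorovich type. Our main question is whether any procedure can do better.

### 3.2 Lower bounds for all procedures

**Theorem 1.** *Let $r\ge1$ and $0<\eta\le\kappa^{-1/2}$, and suppose that $\limsup n^{1/K}<\nu_{r+1}$.*

*(i) For every $c<\beta_r$ and every procedure,*
$$
\liminf_{K\to\infty}\ \sup_{P\in\mathcal P_K(\eta)}P\big(\|\hat h-\Pi Q\|>c\eta\big)\ge\tfrac12 .
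$$
*The same holds for the smaller event $|\Delta_1(\hat h)-\Delta_1(Q)|>2c\eta$.*

*(ii) For every $c<\kappa_r$, there are two-element candidate sets $\mathcal H_K$ such that every procedure with values in $\mathcal H_K$ satisfies*
$$
\liminf_{K\to\infty}\ \sup_{P\in\mathcal P_K(\mathcal H_K,\eta)}P\big(\|\hat h-Q\|^2>c\eta^2\big)\ge\tfrac12 .
$$

The proof is in Appendix A. It constructs two families of populations in which the first treatment has opposite average quantile effects, of size arbitrarily close to $2\beta_r\eta$. Each regimen receives a random quantile and a random density at that quantile. Their dependence is arranged so that any $r$ outcomes from one regimen have the same joint law in the two families. Below the threshold $\nu_{r+1}$, with probability tending to one, no regimen supplies $r+1$ informative outcomes. Even the sign of the average effect therefore cannot be learned.

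The observed regimens are uniformly distributed in this construction, so equal regimen weights are also the stabilized weights. The bound applies to augmented estimators as well. Avoiding it requires information beyond (A1)–(A4), such as a correct model for the outcome distributions.

**Remark 1.** Baseline covariates cause the same difficulty for fixed $K$. Suppose that the MSQM conditions on a covariate $Z$ that is uniform on $[0,1]$, that the norm averages over $(a,Z)$, and that the working model is a finite-dimensional space containing $\chi_1$. Impose the density conditions in (A4) given $Z$, with no continuity in $Z$. Then the suprema in Theorem 1 with $r=1$ are at least $1/2$ for every $n$ and $K$ (Appendix A.2).

## 4. Higher-Order Estimation and Model Selection

The check loss weights regimen $a$ approximately by $f_a\{Q(a)\}$. Dividing by this density would remove the distortion, but the density cannot be estimated from a handful of individuals. Averages of polynomials in the density can be estimated, however. We therefore replace its reciprocal by the polynomial
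$$
p_r(x)=\frac1x\Big\{1-\gamma_rT_r\Big(\frac{u+\ell-2x}{u-\ell}\Big)\Big\}=\sum_{j=1}^rc_jx^{j-1},
$$
which satisfies $|xp_r(x)-1|\le\gamma_r$ on $[\ell,u]$. Define the loss of order $r$ by
$$
\mathcal L_r(h)=\operatorname{av}\int_0^{h(a)}p_r\{f_a(y)\}\{F_a(y)-q\}\,dy. \tag{2}
$$
Since $p_1=2/(u+\ell)$, the loss $\mathcal L_1$ is a multiple of $E\,\widehat{\mathcal L}^{\rm IPW}$. The next polynomial is $p_2(x)=8(u+\ell-x)/(u^2+6u\ell+\ell^2)$.

To estimate (2), let $W_i(a)=\mathbb I(\bar A_{iK}=a)/\bar\pi_i$, and let $k_\tau$ be the logistic density with scale $\tau$. Divide the sample into $J=K^{d+1}$ blocks of size $m=\lfloor n/J\rfloor$. Within a block, compute
$$
U_j(h)=\frac{(m-j)!}{m!}\sum_{i_1,\dots,i_j\ \rm distinct}\operatorname{av}\Big[g_a(Y_{i_1},\dots,Y_{i_j})\prod_{t=1}^jW_{i_t}(a)\Big], \tag{3}
$$
where
$$
g_a(y_1,\dots,y_j)=\int_0^{h(a)}\{\mathbb I(y_1\le y)-q\}\prod_{t=2}^jk_\tau(y-y_t)\,dy. \tag{4}
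$$
Only groups of individuals who share a regimen contribute to (3), and $U_1$ is the IPW criterion for the block. Let $\widehat{\mathcal L}_r(h)$ be the median over blocks of $\sum_{j=1}^r c_jU_j(h)$.

Let $\mathcal N$ be a maximal $\tau$-separated subset of $\mathcal H$. For a small constant $t_0$, the proposed estimator is
$$
\hat h_r\in\arg\min\big\{\widehat{\mathcal L}_r(h):h\in\mathcal N,\ \|h-\tilde h\|\le t_0\big\}.
$$
It does not require the level of misspecification to be known.

**Theorem 2.** *Let $r\ge1$ and suppose that $\liminf n^{1/K}>\nu_r$. There are constants $t_0,\eta_0,C>0$, depending only on $(r,d,\ell,u,B,M)$, such that the following hold with probability tending to one, uniformly over candidate sets $\mathcal H$ and laws $P\in\mathcal P_K$ with $\eta=\eta_P(\mathcal H)\le\eta_0$.*

*(i) If $\mathcal H=\mathcal B$, then $\|\hat h_r-\Pi Q\|\le\beta_r\eta+C(\eta^{3/2}+\tau^{1/2})$.*

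*(ii) For any $\mathcal H$, $\ \|\hat h_r-Q\|^2\le\kappa_r\eta^2+C(\eta^{5/2}+\tau)$.*

The proof is in Appendices B and C. To combine the two theorems, let $\beta^*(\eta)$ be the infimum of those $c$ for which some procedure has $\sup_{\mathcal P_K(\eta)}P(\|\hat h-\Pi Q\|>c\eta)\to0$. Let $\kappa^*(\eta)$ be the infimum of those $c$ for which, whatever the candidate sets $\mathcal H_K$, some selection procedure has $\sup_{\mathcal P_K(\mathcal H_K,\eta)}P(\|\hat h-Q\|^2>c\eta^2)\to0$.

**Corollary 1.** *If $n^{1/K}\to\nu\in(\nu_r,\nu_{r+1})$ for some $r\ge1$, then for all sufficiently small $\eta>0$,*
$$
\beta_r\le\beta^*(\eta)\le\beta_r+C\sqrt\eta,\qquad \kappa_r\le\kappa^*(\eta)\le\kappa_r+C\sqrt\eta .
$$

**Table 1.** Limiting optimal factors when the density ratio is $\kappa=4$.

| $r$ | Range of $\nu$, $\epsilon=0.5$ | Range of $\nu$, $\epsilon=0.2$ | Fitting, $\beta_r$ | Selection, $\kappa_r$ |
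|---|---|---|---|---|
| 1 | (1.000, 1.414) | (1.250, 1.768) | 0.750 | 4.000 |
| 2 | (1.414, 1.587) | (1.768, 1.984) | 0.225 | 1.563 |
| 3 | (1.587, 1.682) | (1.984, 2.102) | 0.074 | 1.160 |
| 4 | (1.682, 1.741) | (2.102, 2.176) | 0.025 | 1.051 |

Table 1 illustrates the result. On the first step, Proposition 1 shows that check loss minimization is optimal for both tasks. Its fitting factor stays at $\beta_1$ on the later steps, because a larger sample does not remove its distortion (Appendix C). In the example of Table 1, the pairwise correction reduces that factor by 70%.

**Remark 2.** Theorem 2 remains valid with estimated propensity scores if $\max_i|\bar\pi_i/\widehat{\bar\pi}_i-1|\le\tau$ with probability tending to one, uniformly over the laws considered. The estimates may use the same sample (Appendix B).

## 5. Other Summaries of the Quantile Causal Curve

One might hope to avoid Theorem 1 by choosing another target. Call a map $\Gamma$ from curves to $\mathcal V$ a *shift-equivariant summary* if
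$$
\Gamma(Q+h)=\Gamma(Q)+h\qquad\text{for all }h\in\mathcal V.
$$
Examples include least squares with any prespecified positive weights and interpolation at a prespecified set of regimens. Least absolute deviations and best uniform approximation also qualify when ties are broken equivariantly. No continuity is required, and $\Gamma$ may depend on $K$.

**Theorem 3.** *Under the conditions of Theorem 1, for every sequence of shift-equivariant summaries, every $c<\beta_r/\sqrt2$ and every procedure,*
$$
\liminf_{K\to\infty}\ \sup_{P\in\mathcal P_K(\eta)}P\big(\|\hat h-\Gamma(Q)\|>c\eta\big)\ge\tfrac14 .
$$
*In particular, if $\limsup n^{1/K}<\Lambda$, no such summary has a uniformly consistent estimator.*

The proof is in Appendix A.3. On any step of Corollary 1, changing the summary can reduce the limiting fitting factor by at most a factor of $\sqrt2$. The estimand of Cheng et al. is outside the scope of Theorem 3 because it depends on the densities as well as on $Q$.

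The situation for means is different. Let $\mu(a)=EY_a$, and suppose that $|Y|$ is bounded by a polynomial in $K$, as it is in our examples. Apply Lemma 3 below with $j=r=1$ and $g_a(y)=y\,e(a)$, where $e$ ranges over the orthonormal basis of $\mathcal V$ formed by products of at most $d$ distinct $\chi_k$. It shows that $\Pi\mu$ is uniformly consistently estimable once $\liminf n^{1/K}>\Lambda/2$, at any level of misspecification. On the exponential scale, a summary of the quantile curve therefore needs at least $2^K$ times as many individuals as the least squares summary of the mean curve.

## 6. Discussion

Double robustness protects an MSQM analysis against errors in its nuisance models. Our results describe the protection available against error in the structural model itself. When regimens are rarely shared, the density weighting of the check loss is already optimal in the worst case. When they are shared more often, pooling $r$ individuals at a time effectively replaces the density ratio $\kappa$ by $\kappa_r$, and no procedure does better on that step.

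Several restrictions should be kept in mind. The upper and lower constants agree in the limit where $K\to\infty$ first and $\eta\to0$ afterwards, and we have not determined them at the thresholds $\nu=\nu_r$. The results do not concern studies with a few well-populated regimens, such as the three-period application of Cheng et al. The selection factor is a worst case over candidate sets, and a particular list of models may allow a smaller one. Finally, $\hat h_r$ uses the density bounds $(\ell,u)$ and searches a large finite set. An implementation that is fast and adapts to these bounds would be useful.

## Appendix A. Proofs of the Lower Bounds

### A.1 A common construction

Fix $\ell'\in(\ell,u)$, and let $\gamma_r',\beta_r',\kappa_r'$ be the constants of Section 2 with $\ell'$ in place of $\ell$. They converge to $\gamma_r,\beta_r,\kappa_r$ as $\ell'\downarrow\ell$. Since $\gamma_r'\le\gamma_1=(\kappa-1)/(\kappa+1)$, we have
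$$
\eta^2\le1/\kappa\le1-\gamma_r'^2\le2(1-\gamma_r'). \tag{5}
$$

**Lemma 1.** *There is a random pair $(X,S)$ in $[\ell',u]\times\{-1,1\}$ such that $E\{S\varphi(X)\}=\gamma_r'\varphi(0)$ for every polynomial $\varphi$ of degree at most $r$.*

*Proof.* Take the increasing nodes $x_j=\{u+\ell'-(u-\ell')\cos(j\pi/r)\}/2$, $j=0,\dots,r$. Lagrange interpolation gives $\varphi(0)=\sum_j\lambda_j\varphi(x_j)$, where $\lambda_j=\prod_{i\ne j}x_i/(x_i-x_j)$ has sign $(-1)^j$. The polynomial $T_r\{(u+\ell'-2x)/(u-\ell')\}$ equals $(-1)^j$ at $x_j$ and $1/\gamma_r'$ at zero. Hence $\sum_j|\lambda_j|=1/\gamma_r'$. Let $(X,S)=(x_j,(-1)^j)$ with probability $\gamma_r'|\lambda_j|$. ∎

In particular, $ES=\gamma_r'$ and $P(S=1)/P(S=-1)=\kappa_r'$.

*Outcome laws.* Let $G_1$ have the triangular density with mode $0$, height $u$ and support $[-2q/u,\,2(1-q)/u]$. This density is $B$-Lipschitz, and $G_1(0)=q$. Given $R_{\max}>0$, let $G_0$ have a $B$-Lipschitz density made of two triangles of fixed width. One has mass $q$ and ends at $-R_{\max}$, and the other has mass $1-q$ and starts at $R_{\max}$. For $0<x\le u$, put
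$$
F_{x,b}(y)=(x/u)\,G_1(y-b)+(1-x/u)\,G_0(y).
$$
Its density $f_{x,b}$ is $B$-Lipschitz and affine in $x$. If $|b|\le R_{\max}$, its $q$-th quantile is $b$ and $f_{x,b}(b)=x$.

*Treatment mechanism.* Let $L_1,\dots,L_K$ be independent fair binary variables. Independently in each period, set $A_k=L_k$ with probability $1-\epsilon$ and $A_k=1-L_k$ otherwise. Call a pair $(a,\bar L_K)$ *informative* if its two vectors differ in at least $K/2-K^{2/3}$ positions, and call an individual informative if $(\bar A_K,\bar L_K)$ is. For fixed $a$, the pair is informative with a probability $\omega$ that does not depend on $a$ and tends to one. Since $\epsilon\le1-\epsilon$,
$$
P(\bar A_K=a,\ \text{informative})\le\Lambda^{-K}\{(1-\epsilon)/\epsilon\}^{K^{2/3}}=\Lambda^{-K}e^{o(K)}. \tag{6}
$$

*Priors.* Draw a table $\{(X_a,S_a,R_a)\}$ with independent and identically distributed rows. Here $(X_a,S_a)$ is as in Lemma 1, and $R_a>0$ is independent of it, with a law specified below. For $\sigma=\pm1$, put
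$$
b_\sigma(a)=\sigma\chi_1(a)R_aS_a .
$$
Given $\bar L_K$, draw $Y_a$ independently of the treatments. Use the law $F_{X_a,b_\sigma(a)}$ if $(a,\bar L_K)$ is informative, and $G_0$ otherwise. Each table and sign then define a population that satisfies (A1)–(A3), always with the same propensity scores. Let $\mathbb M_\sigma$ be the law of the sample averaged over tables.

**Lemma 2.** *(a) For large $K$, if $\max_aR_a\le R_{\max}$, then $Q=b_\sigma$ and the density conditions in (A4) hold. (b) If $\limsup n^{1/K}<\nu_{r+1}$, the total variation distance between $\mathbb M_1$ and $\mathbb M_{-1}$ tends to zero.*

*Proof.* The marginal law of $Y_a$ is $F_{\omega X_a,b_\sigma(a)}$, and $\omega X_a\in[\ell,u]$ once $\omega\ell'\ge\ell$. This proves (a).

By (6), the probability that some regimen has more than $r$ informative individuals is at most
$$
2^K\{n\Lambda^{-K}e^{o(K)}\}^{r+1}\to0 .
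$$
Condition on covariates and treatments outside this event. Their law depends on neither $\sigma$ nor the table. Outcomes from different regimens are now independent, and uninformative individuals have independent outcomes with law $G_0$.

Consider a regimen with $j\le r$ informative individuals, and condition also on $R_a$. For given $y_1,\dots,y_j$, the functions $\varphi_\pm(x)=\prod_{i=1}^jf_{x,\pm R_a}(y_i)$ are polynomials of degree at most $r$. Both equal $\prod_iG_0'(y_i)$ at $x=0$. The joint densities of these outcomes under $\sigma=1$ and $\sigma=-1$ differ by
$$
\chi_1(a)\,E\big[S\{\varphi_+(X)-\varphi_-(X)\}\big]=0,
$$
by Lemma 1. The two conditional laws are therefore equal, which proves (b). ∎

Below we use the following fact. If both priors give probability $1-o(1)$ to a class, then the supremum of an error probability over that class is at least its average under the two priors, minus $o(1)$.

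### A.2 Proof of Theorem 1 and Remark 1

We may assume $c>0$. Take $R_{\max}=1$ and $R_a\equiv\xi\le1$. Then $\|Q\|=\xi\le M$, and by the law of large numbers
$$
\langle Q,\chi_1\rangle=\sigma\xi\operatorname{av}S_a\to\sigma\xi\gamma_r'\quad\text{in prior probability}. \tag{7}
$$

For (i), choose $\ell'$ with $\beta_r'>c$. Then choose $\xi$ with $\xi\gamma_r'>c\eta$ and $\xi^2(1-\gamma_r'^2)<\eta^2$. By (5), $\xi\le1$. Since
$$
\|Q-\Pi Q\|^2\le\|Q\|^2-\langle Q,\chi_1\rangle^2\to\xi^2(1-\gamma_r'^2),
$$
both priors concentrate on $\mathcal P_K(\eta)$. By Lemma 2(b), the event $\sigma\langle\hat h,\chi_1\rangle\le0$ has average probability at least $1/2-o(1)$. On this event, apart from a set of vanishing probability, (7) gives
$$
\|\hat h-\Pi Q\|\ge|\langle\hat h-Q,\chi_1\rangle|=\tfrac12|\Delta_1(\hat h)-\Delta_1(Q)|>c\eta .
$$

For (ii), choose $\ell'$ with $\kappa_r'>c$. Then choose $\xi$ with $2\xi^2(1-\gamma_r')<\eta^2$ and $2\xi^2(1+\gamma_r')>c\eta^2$. Again $\xi\le1$ by (5). Let $\mathcal H_K=\{\xi\chi_1,-\xi\chi_1\}$. By (7),
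$$
\|Q-\sigma\xi\chi_1\|^2\to2\xi^2(1-\gamma_r'),\qquad \|Q+\sigma\xi\chi_1\|^2\to2\xi^2(1+\gamma_r').
$$
Both priors concentrate on $\mathcal P_K(\mathcal H_K,\eta)$, and any procedure selects $-\sigma\xi\chi_1$ with average probability at least $1/2-o(1)$. This proves the theorem.

For Remark 1, assign treatments by fair coins and let every individual be informative. Split $[0,1]$ into $N$ equal intervals, and index the table by pairs of a regimen and an interval. As $N\to\infty$ with $n$ and $K$ fixed, the probability that two individuals share a pair tends to zero, and (7) holds. The argument above then applies with $r=1$. ∎

### A.3 Proof of Theorem 3

Choose $\ell'$ and $\xi>0$ such that $c\eta<\xi/2<\beta_r'\eta/\sqrt2$. Take $R_{\max}=K^2$ and $R_a=\xi(N_a+1/2)$, where $P(N_a=j)\propto(\kappa_r')^{-j}$ for $j=0,1,\dots$. A union bound gives $P(\max_aR_a>K^2)\to0$.

Put $\zeta_a=R_aS_a/\xi-1/2$. Because $S_a$ has odds $\kappa_r'$, we have $P(\zeta_a=j)\propto(\kappa_r')^{-|j|}$ for all integers $j$. Thus $\zeta_a$ is symmetric, and
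$$
E\zeta_a^2=\frac{2\kappa_r'}{(\kappa_r'-1)^2}=\frac1{2\beta_r'^2},\qquad
b_\sigma=\tfrac12\sigma\xi\chi_1+\sigma\xi\chi_1\zeta .
$$
It follows that, in prior probability,
$$
\|b_\sigma-\Pi b_\sigma\|^2\le\xi^2\|\zeta\|^2\to\frac{\xi^2}{2\beta_r'^2}<\eta^2,\qquad
\|b_\sigma\|^2\to\frac{\xi^2}4+\frac{\xi^2}{2\beta_r'^2}<\eta^2(1+\beta_r'^2)\le1,
$$
where the last inequality is (5). Both priors therefore concentrate on laws in $\mathcal P_K(\eta)$ with $Q=b_\sigma$. By equivariance,
$$
\langle\Gamma(b_\sigma),\chi_1\rangle=\sigma\xi/2+V_\sigma,\qquad V_\sigma=\langle\Gamma(\sigma\xi\chi_1\zeta),\chi_1\rangle .
$$
By symmetry of the $\zeta_a$, the variables $V_1$ and $V_{-1}$ have the same law. Let $\bar v$ be a median of this law.

We next show that the data carry almost no information about any given event determined by the table. Let $\mathcal O$ be the set of regimens with an informative individual. It is independent of the table, and $p_K=\max_aP(a\in\mathcal O)\to0$ by (6). Let $\mathcal G$ be generated by the covariates, the treatments, the rows of the table indexed by $\mathcal O$, and the independent uniform variables used to draw outcomes and to randomize the procedure. Then $\hat t=\langle\hat h,\chi_1\rangle$ is $\mathcal G$-measurable.

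Let $I$ be an indicator determined by the table, with orthogonal Hoeffding decomposition $I=\sum_D I_D$ over sets $D$ of regimens. Conditioning on $\mathcal G$ retains exactly the terms with $D\subset\mathcal O$. Hence
$$
E\{E(I\mid\mathcal G)-EI\}^2=\sum_{D\ne\emptyset}P(D\subset\mathcal O)\,EI_D^2\le p_K. \tag{8}
$$

Under $\sigma=1$, we have $\|\hat h-\Gamma(b_\sigma)\|\ge\xi/2$ on the event $\{V_1\ge\bar v,\ \hat t\le\bar v\}$. Under $\sigma=-1$, the same holds on $\{V_{-1}\le\bar v,\ \hat t>\bar v\}$. By (8) and Lemma 2(b), the probabilities of these two events sum to at least
$$
\tfrac12\mathbb M_1(\hat t\le\bar v)+\tfrac12\mathbb M_{-1}(\hat t>\bar v)-2\sqrt{p_K}=\tfrac12-o(1).
$$
Their average is at least $1/4-o(1)$, and $\xi/2>c\eta$. The last assertion of the theorem follows because $\nu_r\uparrow\Lambda$. ∎

## Appendix B. Estimation of the Loss Functions

From now on, $C$ denotes constants that depend only on $(r,d,\ell,u,B,M)$. Under (A1)–(A3), $E\{W_i(a)g(Y_i)\}=Eg(Y_a)$ for bounded $g$, and in particular $EW_i(a)=1$. A $B$-Lipschitz density is bounded by $\sqrt B$. Expanding in products of the $\chi_k$ gives $\max_a|h(a)|\le(K+1)^{d/2}\|h\|$ for $h\in\mathcal V$.

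**Lemma 3.** *Suppose that $j\le r$ and $\liminf m^{1/K}>\nu_r$. Let $U$ have the form (3) with arbitrary kernels satisfying $|g_a|\le\bar g_K$, where $\bar g_K=e^{o(K)}$. Then $E|U-EU|\le e^{-c_0K}$ for some $c_0>0$ and all large $K$, uniformly over such kernels and over $\mathcal P_K$.*

*Proof.* Choose $\Lambda'>\Lambda$ with $2^{-1/r}\Lambda'<\liminf m^{1/K}$. As in Chatterjee and Diaconis (2018), we truncate the weights just above their typical size. Put $W'=W\,\mathbb I(W\le\Lambda'^K)$, and let $U'$ use $W'$ in place of $W$.

Define $P^*$ by $dP^*/dP=2^{-K}/\bar\pi$. Under $P^*$, each treatment is a fair coin given the past. The variable $\log(1/\pi_k)$ lies in $[0,\log(1/\epsilon)]$ and has conditional mean at most $\log\Lambda$ under $P^*$. The Azuma–Hoeffding inequality gives, for some $c_1>0$,
$$
\operatorname{av}E\{W(a)-W'(a)\}=P^*(1/\bar\pi>\Lambda'^K)\le e^{-c_1K}. \tag{9}
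$$
By independence and $EW(a)=1$, it follows that $E|U-U'|\le j\bar g_Ke^{-c_1K}$.

Two summands of $U'$ with no individual in common are independent. Suppose that they share exactly $t\ge1$ individuals. A shared individual has only one regimen, so only the diagonal of the double sum over regimens contributes to their product. Since $EW'(a)^2\le\Lambda'^K$, and the two summands have equal means, their covariance is at most $\bar g_K^2\,2^{-K}\Lambda'^{Kt}$. The fraction of pairs that share exactly $t$ individuals is at most $Cm^{-t}$. Therefore
$$
\operatorname{Var}U'\le C\bar g_K^2\sum_{t=1}^j2^{-K}(\Lambda'^K/m)^t .
$$
For large $K$, $\Lambda'^K/m\le2^{K/r}e^{-c_2K}$ with $c_2>0$. Since $t\le r$, every term is exponentially small. ∎

**Lemma 4.** *With probability tending to one, uniformly over $\mathcal P_K$ and $\mathcal H$:*

*(a) if $\liminf n^{1/K}>\nu_1$, then $\sup_{h\in\mathcal B}|p_1\widehat{\mathcal L}^{\rm IPW}(h)-\mathcal L_1(h)|\le\tau$;*

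*(b) if $\liminf n^{1/K}>\nu_r$, then $\max_{h\in\mathcal N}|\widehat{\mathcal L}_r(h)-\mathcal L_r(h)|\le C\tau$.*

*Proof.* For (a), choose $\Lambda'>\Lambda$ with $\Lambda'/2<\liminf n^{1/K}$. Replace each weight $2^{-K}/\bar\pi_i$ by its truncation $v_i=\operatorname{av}W_i'(a)$. By (9), the expected supremum over $\mathcal B$ of the resulting change is exponentially small. Also $Ev_i^2\le(\Lambda'/2)^K$.

The truncated summand is $\varphi_i\{v_ih(\bar A_{iK})\}$, where $\varphi_i(t)=\delta_q(v_iY_i-t)-\delta_q(v_iY_i)$ is 1-Lipschitz and vanishes at zero. For such functions and independent random signs $\varepsilon_i$, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that $E\sup|\sum_i\varepsilon_i\varphi_i(t_i)|\le2E\sup|\sum_i\varepsilon_it_i|$, with suprema over any bounded set of vectors $(t_i)$. After symmetrization, the expected uniform deviation of the truncated criterion from its mean is thus at most
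$$
4E\sup_{h\in\mathcal B}\Big|\frac1n\sum_i\varepsilon_iv_ih(\bar A_{iK})\Big|\le4(M+1)\big\{\dim(\mathcal V)(\Lambda'/2)^K/n\big\}^{1/2}.
$$
This is exponentially small, and Markov's inequality proves (a).

For (b), the kernels (4) are bounded by $C(K+1)^{d/2}\tau^{1-r}=e^{o(K)}$, and
$$
EU_j(h)=\operatorname{av}\int_0^{h(a)}\{F_a(y)-q\}\{(k_\tau*f_a)(y)\}^{j-1}dy .
$$
Since $|k_\tau*f_a-f_a|\le C\tau$, we have $|\sum_jc_jEU_j(h)-\mathcal L_r(h)|\le C\tau$. By Lemma 3, for large $K$ each block estimates $\mathcal L_r(h)$ to within $C\tau$ with probability at least $7/8$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-J/8}$. A volume bound gives
$$
\log|\mathcal N|\le\dim(\mathcal V)\log\{1+2(M+1)/\tau\}=o(J),
$$
and a union bound completes the proof. ∎

*Proof of Remark 2.* Estimated weights change $U_j(h)$ by at most $C\tau U_j^+(h)$, where $U_j^+$ is (3) with true weights and kernel $|g_a|$. We have $EU_j^+(h)\le C$. By Markov's inequality, $\sum_jU_j^+(h)\le C$ with probability at least $7/8$, for a larger $C$. Each block satisfies both this requirement and the one in the proof of (b) with probability at least $3/4$, which still gives the bound $e^{-J/8}$.

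The IPW criterion changes by at most $\tau\,\mathbb P_n\{2^{-K}|h(\bar A_K)|/\bar\pi\}$. The proof of (a), with $\varphi_i(t)=|t|$, shows that this average is at most $M+2$ uniformly on $\mathcal B$, with probability tending to one. So Lemma 4 holds with $C\tau$ in both parts, which is all that Appendix C uses. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 2

Put $w(a)=f_a\{Q(a)\}\,p_r[f_a\{Q(a)\}]$, so that $|w-1|\le\gamma_r$. Write $\|g\|_w^2=\operatorname{av}(wg^2)$.

**Lemma 5.** *The loss $\mathcal L_r$ is $C$-Lipschitz. For all $h,h'\in\mathcal V$,*
$$
\Big|\mathcal L_r(h)-\mathcal L_r(h')-\tfrac12\big(\|h-Q\|_w^2-\|h'-Q\|_w^2\big)\Big|\le C\|h-h'\|\max(\|h-Q\|,\|h'-Q\|)^{3/2}.
$$

*Proof.* The integrand $\psi_a(y)$ in (2) is bounded by $C$, which gives the Lipschitz property. The difference $|\psi_a(y)-w(a)\{y-Q(a)\}|$ is at most $C|y-Q(a)|^2$ when $|y-Q(a)|\le1$, by (A4). Otherwise it is at most $C|y-Q(a)|$. It is therefore always at most $C|y-Q(a)|^{3/2}$.

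Let $g=h-h'$ and $h_t=h'+tg$. By Hölder's inequality, the quantity to be bounded is at most
$$
C\int_0^1\operatorname{av}\big(|g|\,|h_t-Q|^{3/2}\big)dt\le C(\operatorname{av}g^4)^{1/4}\max_{0\le t\le1}\|h_t-Q\|^{3/2}.
$$
Bonami's lemma states that $\operatorname{av}g^4\le9^d\|g\|^4$ for every polynomial $g$ of degree at most $d$ on the binary cube (O'Donnell, 2014, Chapter 9). This and convexity of the norm finish the proof. ∎

We now work on the event of Lemma 4. Let $h^*\in\mathcal H$ satisfy $\|h^*-Q\|=\eta$. We choose $t_0$ small, then $\eta_0\le t_0/2$ small relative to $t_0$, and then take $K$ large.

*Step 1: the initial estimator.* We claim that $\|\tilde h-h^*\|\le t_0/2$. Lemma 4(a) gives $\mathcal L_1(\tilde h)\le\mathcal L_1(h^*)+C\tau$. If the claim failed, convexity of $\mathcal L_1$ would give the same inequality at the point $h$ of the segment $[h^*,\tilde h]$ with $\|h-h^*\|=t_0/2$. But Lemma 5 with $r=1$ gives
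$$
\mathcal L_1(h)-\mathcal L_1(h^*)\ge\tfrac12(1-\gamma_1)(t_0/2-\eta_0)^2-\eta_0^2-Ct_0^{5/2}.
$$
The right side is a positive constant, which is a contradiction for large $K$.

*Step 2: selection.* Suppose that $h'\in\mathcal H$ and $\|h'-h^*\|\le t_0/4$. By Step 1, a point of $\mathcal N$ within $\tau$ of $h'$ is feasible in the definition of $\hat h_r$. Lemma 4(b) and the Lipschitz property give
$$
\mathcal L_r(\hat h_r)\le\mathcal L_r(h')+C\tau. \tag{10}
$$
Put $e=\|\hat h_r-Q\|$, so that $\eta\le e\le2t_0$. Taking $h'=h^*$ in (10) and applying Lemma 5 yields
$$
(1-\gamma_r)e^2\le(1+\gamma_r)\eta^2+Ce^{5/2}+C\tau. \tag{11}
$$
For small $t_0$, the term $Ce^{5/2}$ is at most $(1-\gamma_r)e^2/2$. Hence $e^2\le C(\eta^2+\tau)$. Substituting this into the right side of (11) proves Theorem 2(ii).

*Step 3: fitting.* Let $\mathcal H=\mathcal B$, so that $h^*=\Pi Q$. Let $h_w$ be the projection of $Q$ onto $\mathcal V$ in the norm $\|\cdot\|_w$, and put $g=h_w-\Pi Q$. The two orthogonality relations give
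$$
\|g\|^2=\langle h_w-Q,g\rangle=\langle(1-w)(h_w-Q),g\rangle\le\gamma_r(\eta^2+\|g\|^2)^{1/2}\|g\| .
$$
Thus $\|h_w-\Pi Q\|\le\beta_r\eta$. For small $\eta_0$, it follows that $h_w\in\mathcal B$ and $\|h_w-h^*\|\le t_0/4$, so (10) applies with $h'=h_w$. Since $\|\hat h_r-Q\|_w^2-\|h_w-Q\|_w^2=\|\hat h_r-h_w\|_w^2$, Lemma 5 and the bound on $e$ give
$$
(1-\gamma_r)\|\hat h_r-h_w\|^2\le C\|\hat h_r-h_w\|(\eta^2+\tau)^{3/4}+C\tau .
$$
Consequently,
$$
\|\hat h_r-h_w\|\le C(\eta^{3/2}+\tau^{1/2}), \tag{12}
$$
and the triangle inequality proves Theorem 2(i).

For Proposition 1, Lemma 4(a) shows that $\tilde h$ itself satisfies (10) with $r=1$. Steps 2 and 3 then apply with $\tilde h$ in place of $\hat h_r$. ∎

Finally, we verify that the fitting factor of the IPW estimator does not improve with $n$. Combine Theorem 1(i) on the first step with (12) for $\tilde h$. For each $c<\beta_1$, small $\eta$ and large $K$, this yields a law in $\mathcal P_K(\eta)$ whose first-order projection satisfies $\|h_w-\Pi Q\|\ge c\eta-C(\eta^{3/2}+\tau^{1/2})$. The curve $h_w$ does not depend on $n$, and (12) holds for $\tilde h$ whenever $\liminf n^{1/K}>\nu_1$. The limiting factor of $\tilde h$ is therefore $\beta_1$ on every step.
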